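# Online DPO Converges under Arbitrary Human Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) is derived from the premise that one reward function explains human choices. The pooled choices of people who disagree violate this premise and can even be cyclic. It has remained open whether DPO, trained on its own samples, converges under such feedback, and what it learns. We answer both questions for arbitrary win probabilities in $(0,1)$. For every regularization strength $\beta$, the expected update comes from a strictly monotone vector field with a unique equilibrium. No policy $q$ beats this equilibrium by more than $\frac\beta4\mathrm{KL}(q\|\pi_{\rm ref})$, which is the guarantee of Nash learning from human feedback. For softmax policies, stochastic gradient descent reaches the equilibrium from every initialization. For general smooth models satisfying a local expressivity condition, it does so with a decreasing schedule for $\beta$, using a number of comparisons with no explicit dependence on the number of prompts, responses or parameters. Finally, online RLHF has the same equilibrium but can be repelled by it, even when its reward model is fitted exactly.

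## 1. Introduction

Language models are commonly aligned using pairwise comparisons of their outputs. Reinforcement learning from human feedback (RLHF) fits a reward to the comparisons and then optimizes it (Christiano et al., 2017). DPO merges these stages into one classification loss with the same optimal policy (Rafailov et al., 2023). Im and Li (2024) initiated the study of its learning dynamics, analyzing early training of the last layer on a fixed dataset with two responses. They chose DPO because of its equivalence to RLHF, and left open how far their conclusions carry over to RL.

With three or more responses, a population's preferences need not come from any reward. When the model also generates its own training pairs, the loss changes with the policy, and training may chase a cycle. This concern motivates Nash learning, which replaces the reward by a two-player game (Munos et al., 2024; Swamy et al., 2024). Little is known about DPO itself in this setting. The regularized Nash policy is generally not stationary for it (Calandriello et al., 2024). Existing convergence theorems assume either a true reward (Shi et al., 2025; Kim et al., 2026) or a contraction condition that excludes weakly regularized on-policy training (Chen et al., 2026).

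In this paper, we show that neither assumption is needed. When both responses are sampled from the current policy, the human preferences cancel from the quantity that decides whether the dynamics are monotone. This yields a unique equilibrium, and a Poincaré inequality shows that it attracts with a dimension-free strength (Theorem 4.1). The equilibrium satisfies the win-rate guarantee of Nash learning (Theorem 4.2), and gradient training finds it (Theorems 4.3 and 4.4).

We then examine RLHF with a separate reward model. Its stationary policy is the same, but it can be unstable (Theorem 5.1). The equivalence of DPO and RLHF therefore does not extend to their online dynamics.

Our contributions are as follows:

- We determine what online DPO learns from arbitrary preferences, at every regularization strength.
- We prove last-iterate convergence with the unmodified DPO loss, including a polynomial sample bound for general smooth models.
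- We prove that online RLHF can fail to reach its equilibrium on instances where online DPO converges.

## 2. Preliminaries

**Notations.** Prompts $x$ are drawn from a full-support distribution $\nu$ on a finite set. Responses $y$, which may be whole token sequences, also range over a finite set. The reference policy $\pi_{\rm ref}$ has full support, $u^\pi=\log(\pi/\pi_{\rm ref})$, and $\sigma$ is the sigmoid. The Hellinger distance is defined by
$$H^2(\pi,q)=\mathbb E_x\sum_y\big(\sqrt{\pi(y|x)}-\sqrt{q(y|x)}\big)^2 .$$
KL divergences are also averaged over prompts.

**Preferences.** An annotator prefers $y$ to $y'$ with probability $P(y\succ y'|x)=1-P(y'\succ y|x)$. The Bradley–Terry model would require $P(y\succ y'|x)=\sigma(r(x,y)-r(x,y'))$ for some reward $r$. We assume only that
$$\delta\le P(y\succ y'|x)\le1-\delta\qquad\text{for some }\delta\in(0,\tfrac12].$$
We write $P(q\succ\pi)$ for the probability that a sample from $q$ beats a sample from $\pi$. A policy $\pi$ is a *Nash policy*, or maximal lottery (Fishburn, 1984), if $P(q\succ\pi)\le\frac12$ for all $q$.

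Deterministic labels are covered by flipping each label with probability $\frac14$. This gives $\delta=\frac14$, halves $P-\frac12$, and leaves the Nash policies unchanged.

**Online DPO.** Each step draws a prompt and two independent responses from the current policy, and has them labeled as $y_w\succ y_l$ (Guo et al., 2024). It then takes a gradient step on the loss $-\log\sigma\big(\beta(u^{\pi_\theta}(y_w|x)-u^{\pi_\theta}(y_l|x))\big)$. Absorbing a factor $\beta$ into the step size $\eta$, the update is
$$\theta\leftarrow\theta+\eta\,\sigma\big(\beta(u^{\pi_\theta}(y_l|x)-u^{\pi_\theta}(y_w|x))\big)\,\nabla_\theta\log\frac{\pi_\theta(y_w|x)}{\pi_\theta(y_l|x)}.\tag{1}$$
A *tabular* policy has one free softmax logit for each prompt and response.

**Online RLHF.** For one prompt, let $\mathcal L_\pi(r)=-\mathbb E\log\sigma(r(y_w)-r(y_l))$ be the reward-model loss on pairs drawn from $\pi$. With a tabular policy and a ratio $k>0$ of learning rates, the RLHF flow is
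$$\dot\theta=k\,\nabla_\theta\big[\mathbb E_{\pi_\theta}r-\beta\,\mathrm{KL}(\pi_\theta\|\pi_{\rm ref})\big],\qquad \dot r=-\nabla_r\mathcal L_{\pi_\theta}(r).\tag{2}$$

## 3. A Case Study on Cyclic Preferences

**Task.** Three equally large groups of annotators rank three responses as $1\succ2\succ3$, $2\succ3\succ1$ and $3\succ1\succ2$. Every annotator is consistent, yet
$$P(1\succ2)=P(2\succ3)=P(3\succ1)=\tfrac23 .$$
Take $\pi_{\rm ref}$ uniform. The uniform policy is then stationary for both methods.

**Observation on Learning Dynamics.** Linearizing the expected DPO update there gives the eigenvalues $-\beta/6\pm i\sqrt3/27$. The cycle makes the policy rotate, and the rotation is damped for every $\beta>0$.

For RLHF, the linearization (10) in the appendix has eigenvalues $s$ satisfying
$$(s+\tfrac16)(s+\tfrac{k\beta}3)=\pm\, i\sqrt3\,k/81 .$$
One of them has positive real part exactly when $8k>27\beta(1+2k\beta)^2$. For example, with $k=1$ and $\beta=0.1$, DPO spirals inward and RLHF spirals outward. The next two sections show that both behaviors are general.

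## 4. Theoretical Insights

We first describe the structure of the dynamics (**Theorem 4.1**) and the quality of their equilibrium (**Theorem 4.2**). We then give learning guarantees for general models (**Theorem 4.3**) and for tabular policies (**Theorem 4.4**). All proofs are in Appendix A.

### 4.1 Setup

Fix a prompt, index its responses by $i,j\in\{1,\dots,n\}$, and write $P_{ij}=P(i\succ j)$. For a full-support policy $\pi$, define
$$S^\pi_{ij}=\sigma\big(\beta(u^\pi_i-u^\pi_j)\big),\qquad f_i(\pi)=\sum_j\pi_j\,(P_{ij}-S^\pi_{ij}).$$
Thus $f_i(\pi)$ is the true win rate of response $i$ against $\pi$, minus the win rate that the model predicts. The matrix $P-S^\pi$ is skew-symmetric, so $\langle\pi,f(\pi)\rangle=0$.

The labeled pair $(y_w,y_l)=(i,j)$ has probability $2\pi_i\pi_jP_{ij}$, and $P_{ij}S^\pi_{ji}-P_{ji}S^\pi_{ij}=P_{ij}-S^\pi_{ij}$. The expected increment in (1) is therefore
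$$2\eta\;\mathbb E_x\sum_i f_i(\pi_\theta)\,\nabla_\theta\pi_\theta(i|x).\tag{3}$$

We call a full-support policy an *equilibrium* if $f(\pi)=0$ at every prompt. Equivalently, $\pi$ minimizes the population DPO loss on pairs sampled from $\pi$ itself. Throughout, we set $\kappa=\delta^4/24$.

### 4.2 The Equilibrium of Online DPO

**Theorem 4.1.** *Let $\beta>0$. At every prompt, any two distinct full-support distributions $p,q$ satisfy*
$$\langle q-p,\,f(p)-f(q)\rangle=\sum_{i<j}(q_ip_j-q_jp_i)(S^q_{ij}-S^p_{ij})>0.\tag{4}$$
*There is exactly one equilibrium $\pi^*_\beta$. At every prompt, every full-support $\pi$ satisfies*
$$\langle\pi^*_\beta-\pi,\,f(\pi)\rangle\ \ge\ \kappa\min(\beta,1)\,H^2(\pi,\pi_\beta^*).\tag{5}$$

**Interpretation.** The right side of (4) does not contain $P$. Disagreement among annotators moves the equilibrium and can make the policy rotate around it, but it cannot destroy monotonicity. The cancellation uses the fact that both responses come from the current policy.

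Inequality (5) is global, and its constant depends on neither $n$ nor $\pi_{\rm ref}$. The difficulty is that the sigmoid may be saturated on many pairs. The proof shows that the equilibrium equations force the unsaturated pairs to form a well-connected graph.

**Theorem 4.2.** *For every $\beta>0$ and every policy $q$,*
$$P(q\succ\pi^*_\beta)\le\frac12+\frac\beta4\,\mathrm{KL}(q\|\pi_{\rm ref}).$$
*As $\beta\to0$, the policy $\pi_\beta^*$ converges to the unique Nash policy that minimizes $\mathrm{KL}(\cdot\|\pi_{\rm ref})$.*

**Interpretation.** The same inequality holds for the equilibrium of the Nash learning game with KL coefficient $\beta/4$. The two equilibria generally differ, but they share this guarantee. Taking $q=\pi_{\rm ref}$ shows that the aligned model wins at least half of its comparisons with the base model.

**Implication: Average Utility.** Suppose each annotator follows a personal Bradley–Terry model, with utilities in $[0,1]$ and inverse temperature $B$. Let $U$ denote average utility. Gölz et al. (2025, Lemma 1) prove that
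$$P(y\succ y')-\tfrac12\ge\tfrac12\tanh(B/2)\,U(y)-\tfrac B4U(y').$$
Averaging this and applying Theorem 4.2 gives, for all $q$,
$$U(\pi_\beta^*)\ge\frac{2\tanh(B/2)}{B}\,U(q)-\frac\beta B\,\mathrm{KL}(q\|\pi_{\rm ref}).$$
They also show that no method using one comparison per annotator can guarantee a larger factor in front of $U(q)$, and that DPO on a fixed dataset falls short of it. Online DPO attains this factor as $\beta\to0$.

### 4.3 Learning Guarantees

Fix a target $\beta\in(0,1]$ and a twice continuously differentiable model $\pi_\theta$ with $\pi_{\theta_0}=\pi_{\rm ref}$. For an approximation error $\xi\ge0$, let
$$\Theta_b=\Big\{\theta:\ \max_{x,y}\big|\log\pi_\theta(y|x)-\log\pi_b^*(y|x)\big|\le\xi\Big\}.$$
We use two conditions, with constants $G\ge1$ and $\lambda\in(0,1]$.

- **(A1) Smoothness.** $\|\nabla\log\pi_\theta(y|x)\|\le G$ and $\|\nabla^2\log\pi_\theta(y|x)\|\le G^2$.
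- **(A2) Local expressivity.** If $b\ge\beta$ and $H(\pi_\theta,\pi_b^*)\le\lambda$, then $\mathrm{dist}(\theta,\Theta_b)\le H(\pi_\theta,\pi_b^*)/\lambda$.

Condition (A2) says that a model which is already close to an equilibrium can correct its error by a proportionally small change of parameters.

**Theorem 4.3.** *Assume (A1) and (A2), and put $\alpha=\beta\kappa\lambda^2$. Let $\zeta\in(0,1)$, $0<\varepsilon\le\alpha/(20G^2)$ and $\xi\le\alpha\varepsilon/(80G^2)$. There is a deterministic schedule of step sizes, and of DPO coefficients decreasing to $\beta$, with the following property. Starting from $\theta_0$, after*
$$T=\tilde O\Big(\frac{G^{11}}{\alpha^6}+\frac{G^4}{\alpha^2\varepsilon^2}\Big)$$
*steps of (1), we have $H(\pi_{\theta_T},\pi^*_\beta)\le\varepsilon$ with probability at least $1-\zeta$. On this event, every policy $q$, inside or outside the model class, satisfies*
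$$P(q\succ\pi_{\theta_T})\le\tfrac12+\tfrac\beta4\mathrm{KL}(q\|\pi_{\rm ref})+\varepsilon .$$
*The schedule and the hidden logarithms depend only on $G,\lambda,\beta,\delta,\varepsilon,\zeta$. The conditions are needed only within distance $\tilde O(G^4/\alpha^3)$ of $\theta_0$.*

**Interpretation.** This is ordinary stochastic gradient descent with one comparison per step. The model may be nonlinear and overparameterized, and it may share parameters across prompts and tokens. For a large coefficient, the equilibrium is near the base model. By Theorem 4.1, it neither branches nor loses stability as the coefficient decreases, so training can follow it.

Two standard settings satisfy (A2) with $\xi=0$.

1. *Log-linear policies.* Let $\pi_\theta\propto\pi_{\rm ref}e^{\langle\theta,\phi\rangle}$ with $\|\phi\|\le1$. Suppose the class contains each $\pi_b^*$ with $b\ge\beta$, and has Fisher information at least $\lambda_0I$ there. Then $\lambda$ can be taken of order $\sqrt{\lambda_0}$, because $H$ increases along rays from the equilibrium parameter and density ratios are bounded within unit distance of it.
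2. *Models with a full-rank Jacobian.* Suppose the Jacobian of the logits is surjective, with singular values bounded below. An example is the last-layer model of Im and Li with linearly independent prompt embeddings. By Lemma A.1, the equilibria with $b\ge\beta$ have probabilities bounded below. A small Hellinger error is thus a small logit error, which a proportional parameter change removes. So (A2) holds with some $\lambda>0$ for every $P$.

For tabular policies, no schedule for $\beta$ and no further condition is needed.

**Theorem 4.4.** *Consider tabular policies with a fixed $\beta>0$. In (b) and (c), let $\beta\le1$.*

*(a) Run (1) from any initialization, with step sizes $\eta_t\in(0,1]$ satisfying $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Then $\pi_t\to\pi_\beta^*$ almost surely.*

*(b) Run the exact natural gradient update $\pi_{t+1}\propto\pi_te^{\eta f(\pi_t)}$ from $\pi_{\rm ref}$, with $\eta=\beta\kappa/32$. Then*
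$$\mathrm{KL}(\pi_\beta^*\|\pi_T)\le\frac3{\beta\delta}\Big(1-\frac{\beta^3\kappa^2\delta}{384}\Big)^T .$$

*(c) For one prompt with $n$ responses, let $0<\gamma\le1/n$ and $\eta=\beta\kappa\gamma/8$, and start from the uniform policy. At each step, move probability $\eta S^{\pi}_{y_ly_w}$ from $y_l$ to $y_w$, unless $\pi(y_l)<2\gamma$. With $\ell=2+\log(1/\gamma)$,*
$$\mathbb E\,\mathrm{KL}(\pi_\beta^*\|\pi_T)\le\ell\,e^{-\beta^2\kappa^2\gamma T/(8\ell)}+\frac{5n\gamma\ell}{\beta\kappa}.$$

**Implication.** The rate in (b) is independent of the number of responses and of the reference policy. The update in (c) is the natural gradient version of (1) in probability coordinates, with a floor on the probabilities. Apply it with flipped labels, a uniform reference and $\beta=\varepsilon/\log n$. For every preference matrix, $\tilde O(n/\varepsilon^5)$ comparisons then give a last iterate with $\mathbb E\max_qP(q\succ\pi_T)\le\frac12+\varepsilon$.

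## 5. Comparison with RLHF

The flow (2) is at rest exactly when $r=\beta u^\pi$ up to a constant and $f(\pi)=0$. Its only stationary policy is therefore $\pi^*_\beta$. Recall that a *Condorcet winner* is a response that beats every other response with probability greater than $\frac12$.

**Theorem 5.1.**

*(a) Suppose that $P_{ij}\ne\frac12$ for all $i\ne j$ and that there is no Condorcet winner. For every $\pi_{\rm ref}$ and $k>0$, there is $\beta_0>0$ with the following property. If $\beta<\beta_0$, the initial conditions $(\theta,r)$ from which (2) satisfies $\pi_t\to\pi_\beta^*$ form a set of Lebesgue measure zero.*

*(b) Suppose instead that the reward is fitted exactly at every instant, so that $r=\arg\min\mathcal L_{\pi_\theta}$. There is a preference matrix on three responses such that, for every sufficiently small $\beta$ and a suitable $\pi_{\rm ref}\ne\pi^*_\beta$, no trajectory starting at a policy other than $\pi_\beta^*$ converges to $\pi_\beta^*$.*

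**Interpretation.** Online DPO converges on all of these instances, by Theorem 4.4(a). In (a), the reward model lags behind the policy, and the lag turns rotation into outward motion. In (b), there is no lag, but fitting the reward and improving the policy use incompatible geometries. Tying the reward to the policy, as DPO does, removes both sources of instability.

## 6. Related Works

**Alignment with General Preferences.** On a fixed comparison distribution, Bradley–Terry fitting ranks responses by Borda score (Siththaranjan et al., 2024). Gölz et al. (2025) quantify the resulting loss of utility. Munos et al. (2024) and Swamy et al. (2024) instead compute equilibria of the preference game. Tiapkin et al. (2025) analyze parametrized self-play under a condition on the regularization, and stabilize it with a proximal outer loop. Nan et al. (2026) obtain guarantees with function approximation by adding explicit exploration. These methods use objectives built for the game, whereas we keep the DPO loss.

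**Theoretical Analysis of Alignment.** The closest works are Calandriello et al. (2024) and Chen et al. (2026). The former identify online IPO, a squared-loss method, with self-play, and ask whether online DPO is related to the same game. They show that its stationary points generally differ, and identify one under the Bradley–Terry model. Theorems 4.1 and 4.2 describe the general case. Chen et al. iterate exact minimization of the IPO and DPO losses, proving oscillation for aggressive updates and convergence under a contraction condition. Our results concern gradient steps, which converge at every $\beta$. Under the Bradley–Terry model, Shi et al. (2025) and Kim et al. (2026) prove rates for tabular and log-linear policies, respectively.

**Learning Dynamics.** Im and Li (2024) relate the speed of offline DPO to the distinguishability of the data. Several of our tools are classical:

- Lyapunov functions for monotone games come from Hofbauer and Sandholm (2009) and Mertikopoulos and Sandholm (2018).
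- Sokota et al. (2023) obtain linear last-iterate rates from regularization.
- The process in Theorem 4.4(c) resembles the urn of Brandl and Brandt (2024).
- Theorem 4.3 uses continuation (Allgower and Georg, 1990) and exponential drift (Hajek, 1982).
- Theorem 5.1(a) adapts the instability argument for circulatory forces in mechanics (Merkin, 1997).

## 7. Conclusion and Outlook

Online DPO does not need the reward model from which it was derived to be correct. Under arbitrary preferences, it has one equilibrium, gradient training reaches it, and it is an approximate Nash policy. A separate reward model preserves this equilibrium but can destroy its stability. A natural next question is how much stale or replayed data the dynamics can tolerate.

## Limitations

Our results concern fresh on-policy pairs and do not cover fixed datasets or replay. We do not know whether the decreasing schedule in Theorem 4.3 is necessary. Its exponents are not optimized, and $\lambda$ may depend on the size of the problem or be exponentially small in $1/\beta$. Theorem 5.1 concerns ordinary policy gradient in continuous time, and other implementations of RLHF may behave differently. We report no experiments.

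## References

- Allgower, E. and Georg, K. *Numerical Continuation Methods*. Springer, 1990.
- Birgé, L. and Massart, P. Minimum contrast estimators on sieves. *Bernoulli*, 1998.
- Brandl, F. and Brandt, F. A natural adaptive process for collective decision-making. *Theoretical Economics*, 2024.
- Calandriello, D. et al. Human alignment of large language models through online preference optimisation. *ICML*, 2024.
- Chen, Y., He, Y., Jordan, M. I., and Yao, F. How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180, 2026.
- Christiano, P. et al. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.
- Fishburn, P. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 1984.
- Gölz, P., Haghtalab, N., and Yang, K. Distortion of AI alignment. arXiv:2505.23749, 2025.
- Guo, S. et al. Direct language model alignment from online AI feedback. arXiv:2402.04792, 2024.
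- Hajek, B. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.
- Hofbauer, J. and Sandholm, W. Stable games and their dynamics. *Journal of Economic Theory*, 2009.
- Im, S. and Li, Y. Understanding the learning dynamics of alignment with human feedback. *ICML*, 2024.
- Kim, J., Yun, J., Lee, J. D., and Jun, K.-S. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421, 2026.
- Merkin, D. *Introduction to the Theory of Stability*. Springer, 1997.
- Mertikopoulos, P. and Sandholm, W. Riemannian game dynamics. *Journal of Economic Theory*, 2018.
- Munos, R. et al. Nash learning from human feedback. *ICML*, 2024.
- Nan, T., Li, X., Kroer, C., and Lin, T. Efficient exploration for iterative Nash preference optimization. arXiv:2606.01382, 2026.
- Rafailov, R. et al. Direct preference optimization. *NeurIPS*, 2023.
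- Robbins, H. and Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- Shi, R., Zhou, R., and Du, S. S. The crucial role of samplers in online direct preference optimization. *ICLR*, 2025.
- Shub, M. *Global Stability of Dynamical Systems*. Springer, 1987.
- Siththaranjan, A., Laidlaw, C., and Hadfield-Menell, D. Distributional preference learning. *ICLR*, 2024.
- Sokota, S. et al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. *ICLR*, 2023.
- Swamy, G. et al. A minimaximalist approach to reinforcement learning from human feedback. *ICML*, 2024.
- Tiapkin, D. et al. Proximal point Nash learning from human feedback. arXiv:2505.19731, 2025.

## A. Theoretical Proofs

### A.1 Conventions

Unless stated otherwise, we work at one prompt and write $\rho=\pi_{\rm ref}$. We use two elementary facts.

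**(F1)** We have $\|p-q\|_1\le2H(p,q)$ and $(s-t)\log(s/t)\ge4(\sqrt s-\sqrt t)^2$. If $|\log(p/q)|\le a$, it follows that $H^2\le\frac a4\|p-q\|_1$. Hence $H\le a/2$ and $\|p-q\|_1\le a$.

**(F2)** If $\log(p/q)\le M$, then $\mathrm{KL}(p\|q)\le(2+M)H^2(p,q)$ (cf. Birgé and Massart, 1998). To see this, put $t=\sqrt{q_i/p_i}$ and average the inequality
$$t^2-1-2\log t\le\big(2+\max(0,\log t^{-2})\big)(t-1)^2$$
over $p$. For $t\ge1$, the inequality follows from $\log t\ge(t-1)-(t-1)^2/2$. For $t<1$, it follows by comparing power series in $1-t$.

### A.2 Proof of Theorem 4.1

**Monotonicity.** Since $\langle p,f(p)\rangle=\langle q,f(q)\rangle=0$, the left side of (4) equals
$$\sum_{i,j}q_ip_j\big[(P_{ij}-S^p_{ij})+(P_{ji}-S^q_{ji})\big]=\sum_{i,j}q_ip_j\,(S^q_{ij}-S^p_{ij}).$$
The matrix $S^q-S^p$ is skew-symmetric, which gives the identity in (4). Both factors in each summand of (4) have the sign of $q_i/q_j-p_i/p_j$. The sum is therefore positive unless $p=q$, and there is at most one equilibrium.

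**Existence.** The function $\pi\mapsto\pi_jS^\pi_{ij}$ extends continuously to the closed simplex, with value $0$ when $\pi_i=0$ or $\pi_j=0$. So $f$ extends continuously, with $\langle\pi,f(\pi)\rangle=0$, and $f_i(\pi)\ge\delta$ whenever $\pi_i=0$.

By Brouwer's theorem, the map sending $\pi$ to the Euclidean projection of $\pi+f(\pi)$ onto the simplex has a fixed point $\mu$. It satisfies $\langle q-\mu,f(\mu)\rangle\le0$ for all $q$, so $f_i(\mu)\le0$ for all $i$. Thus $\mu$ has full support, and $\langle\mu,f(\mu)\rangle=0$ forces $f(\mu)=0$.

From now on, write $\mu=\pi_\beta^*$ and
$$D(\pi)=\langle\mu-\pi,f(\pi)\rangle=\langle\mu,f(\pi)\rangle .$$
In this subsection, let $r=\beta u^\mu$, $I=[\min r,\max r]$ and $d(t)=\sum_j\mu_je^{-|t-r_j|}$.

**Lemma A.1.** *We have $d(t)\ge d_0:=\delta/\sqrt2$ on $I$, and $|u_i^\mu|\le3/(\beta\delta)$ for all $i$.*

*Proof.* Fix $t\in I$, and let $U=\{i:r_i>t\}$, $m=\mu(U)$ and $m'=\min(m,1-m)$. Split $d(t)=A+B$ into the sums over $U$ and over its complement.

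In the equation $\sum_{j\notin U}\mu_jf_j(\mu)=0$, the terms with both indices outside $U$ cancel. Using $\sigma(s)\le e^s$, we obtain
$$\delta m(1-m)\le\sum_{i\in U,\,j\notin U}\mu_i\mu_jP_{ji}=\sum_{i\in U,\,j\notin U}\mu_i\mu_j\sigma(r_j-r_i)\le AB .$$
Hence $d(t)^2\ge4AB\ge2\delta m'$. This gives $d(t)\ge d_0$ when $m'\ge\delta/4$.

Next, $g(t)=\sum_j\mu_j\sigma(t-r_j)$ is increasing, and $g(r_i)=\sum_j\mu_jP_{ij}\in[\delta,1-\delta]$. Therefore
$$\delta\le g(t)\le1-m+A,\qquad\delta\le1-g(t)\le m+B .$$
So $d(t)\ge\delta-m'$, which exceeds $d_0$ when $m'<\delta/4$.

Finally, $d_0|I|\le\int_{\mathbb R}d(t)\,dt=2$, so $|I|\le3/\delta$. Since $\mu$ and $\rho$ both sum to one, $0\in I$, and the bound on $u^\mu$ follows. ∎

**Lemma A.2 (Poincaré inequality).** *For every $\varphi\in\mathbb R^n$,*
$$\mathrm{Var}_\mu(\varphi)\le\frac3{\delta^4}\,\mathcal E(\varphi),\qquad\text{where }\ \mathcal E(\varphi)=\sum_{i<j}\mu_i\mu_je^{-|r_i-r_j|}(\varphi_i-\varphi_j)^2 .$$

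*Proof.* Define the local average $\bar\varphi(t)=d(t)^{-1}\sum_j\mu_j\varphi_je^{-|t-r_j|}$. Jensen's inequality and Lemma A.1 give
$$\sum_i\mu_i\big(\varphi_i-\bar\varphi(r_i)\big)^2\le2\mathcal E(\varphi)/d_0 .$$
The function $\bar\varphi$ is continuous. Away from the points $r_i$, the quotient rule gives
$$\bar\varphi'(t)=\frac2{d(t)^2}\sum_{i,j:\ r_j<t<r_i}\mu_i\mu_je^{-(r_i-r_j)}(\varphi_i-\varphi_j).$$
Integrate $|\bar\varphi'|$ over $I$. By Cauchy–Schwarz, $s^2e^{-s}\le4/e^2$ for $s\ge0$, and $\sum_{i<j}\mu_i\mu_j\le\frac12$,
$$\max_I\bar\varphi-\min_I\bar\varphi\le\frac2{d_0^2}\sum_{i<j}\mu_i\mu_j|r_i-r_j|e^{-|r_i-r_j|}|\varphi_i-\varphi_j|\le\frac{2\sqrt{2\mathcal E(\varphi)}}{e\,d_0^2}.$$
Let $c$ be the midpoint of $\bar\varphi(I)$. Since $\delta\le\frac12$,
$$\mathrm{Var}_\mu(\varphi)\le\sum_i\mu_i(\varphi_i-c)^2\le\Big(\frac4{d_0}+\frac4{e^2d_0^4}\Big)\mathcal E(\varphi)\le\frac3{\delta^4}\mathcal E(\varphi).\qquad∎$$

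**Proof of (5).** Put $h=\pi/\mu$ and $s_{ij}=\log(h_i/h_j)$. By (4),
$$D(\pi)=\sum_{i,j:\ h_i>h_j}\mu_i\mu_j(h_i-h_j)\big[\sigma(r_i-r_j+\beta s_{ij})-\sigma(r_i-r_j)\big].$$
Since $\sigma'(t)\ge e^{-|t|}/4$, the bracket is at least $\frac14e^{-|r_i-r_j|}(1-e^{-\beta s_{ij}})$. By concavity in $\beta$,
$$(h_i-h_j)(1-e^{-\beta s_{ij}})\ge\min(\beta,1)\frac{(h_i-h_j)^2}{h_i}\ge\min(\beta,1)\big(\sqrt{h_i}-\sqrt{h_j}\big)^2 .$$
Thus $D(\pi)\ge\frac14\min(\beta,1)\,\mathcal E(\sqrt h)$. Also,
$$\mathrm{Var}_\mu(\sqrt h)=1-\Big(\sum_i\sqrt{\mu_i\pi_i}\Big)^2\ge\tfrac12H^2(\pi,\mu).$$
Lemma A.2 now gives (5). ∎

We record two further formulas. If $|\log h|\le a$, then $1-e^{-\beta s_{ij}}\ge\beta s_{ij}/(1+2\beta a)$ for $h_i>h_j$. The same argument, with (F1), gives
$$D(\pi)\ge\frac{4\kappa\beta}{1+2\beta a}\,H^2(\pi,\mu).\tag{6}$$
Also, since $f(\mu)=0$,
$$f_i(\pi)=\sum_j(\pi_j-\mu_j)(P_{ij}-S^\mu_{ij})+\sum_j\pi_j(S^\mu_{ij}-S^\pi_{ij}).\tag{7}$$

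### A.3 Proof of Theorem 4.2

Let $u=u^\mu$ and $\psi(t)=\frac4\beta\big(\sigma(\beta t)-\frac12\big)$. This function is odd and increasing, and $0\le\psi(t)\le t$ for $t\ge0$. The equilibrium equations say that
$$g_i:=\frac4\beta\Big(\sum_j\mu_jP_{ij}-\frac12\Big)=\sum_j\mu_j\psi(u_i-u_j).$$
Apply Jensen's inequality, substitute $\mu_j=\rho_je^{u_j}$, and symmetrize:
$$\sum_i\rho_ie^{g_i}\le\frac12\sum_{i,j}\rho_i\rho_j\Big(e^{u_j+\psi(u_i-u_j)}+e^{u_i-\psi(u_i-u_j)}\Big)\le\frac12\sum_{i,j}\rho_i\rho_j(e^{u_i}+e^{u_j})=1 .$$
The second inequality holds by convexity, because the two exponents lie between $u_i$ and $u_j$ and sum to $u_i+u_j$. The Gibbs variational inequality gives
$$\langle q,g\rangle\le\mathrm{KL}(q\|\rho)+\log\sum_i\rho_ie^{g_i}\le\mathrm{KL}(q\|\rho).$$
Averaging over prompts proves the first claim.

Now let $\mu\to p$ along a sequence $\beta\to0$. By the first claim, $p$ is a Nash policy. For any Nash policy $q$, we have $P(q\succ\mu)\ge\frac12$, that is,
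$$\sum_{i,j}q_i\mu_j\psi(u_i-u_j)\ge0 .$$
As $\beta\to0$, $\psi$ tends locally uniformly to the identity. The terms with $q_i>0$ behave as follows.

- If $p_j=0$, the term has nonpositive limit superior, because $u_i$ is bounded above and $\mu_j\log\mu_j\to0$.
- If $p_i,p_j>0$, it tends to $q_ip_j(u_i^p-u_j^p)$.
- If $p_i=0<p_j$, it tends to $-\infty$.

The last case is thus impossible, and we obtain $\langle q,u^p\rangle\ge\langle p,u^p\rangle$. This says that $\mathrm{KL}(q\|\rho)\ge\mathrm{KL}(q\|p)+\mathrm{KL}(p\|\rho)$. Every limit point $p$ is therefore the unique KL-minimizing Nash policy. ∎

### A.4 Proof of Theorem 4.3

In this subsection, $H$ includes the average over prompts, and $f^b$ denotes $f$ with coefficient $b$. Put $R_1=\alpha/(20G^3)$. We call a radius $R$ *admissible* if $\varepsilon/(2G)\le R\le R_1$. Every admissible radius satisfies
$$\xi\le\alpha R/(40G)=G^2R_1R/2.\tag{8}$$
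By (3), the expected increment of $\theta$ is $2\eta\,m(\theta)$, where $m(\theta)=\mathbb E_x\sum_if^b_i(\pi_\theta)\nabla\pi_\theta(i|x)$.

**Lemma A.3 (Drift).** *Let $b\ge\beta$, let $R$ be admissible, and let $\theta'$ be a nearest point of $\Theta_b$ to $\theta$. If $z=\|\theta'-\theta\|\in[R/4,2R]$, then $\langle\theta'-\theta,m(\theta)\rangle\ge\alpha z^2$.*

*Proof.* By (8), $\xi\le2G^2R_1z\le Gz$. Hence $|\log(\pi_\theta/\pi_b^*)|\le a:=2Gz\le\frac12$. By (F1), $H(\pi_\theta,\pi_b^*)\le Gz\le\lambda$, so (A2) gives $H(\pi_\theta,\pi_b^*)\ge\lambda z$.

Set $\tilde b=b/(1+2ba)$, and note that $\tilde b\ge\beta/2$. Inequality (6) gives
$$\mathbb E_x\langle\pi_b^*-\pi_\theta,f^b(\pi_\theta)\rangle\ge4\kappa\tilde b\lambda^2z^2 .$$
By (7) and (F1),
$$\|f^b(\pi_\theta)\|_\infty\le a+\min(1,ba/2)\le a+\tfrac52\tilde ba\le10\,\tilde bGz/\beta .$$
By (A1), $\sum_i\|\nabla^2\pi_\theta(i|x)\|\le2G^2$. At each prompt, Taylor's theorem and (F1) therefore give
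$$\big\|\pi_b^*-\pi_\theta-\langle\nabla\pi_\theta,\theta'-\theta\rangle\big\|_1\le G^2z^2+\xi\le4G^2R_1z .$$
Combining the three displays,
$$\langle\theta'-\theta,m(\theta)\rangle\ge\big(4\kappa\lambda^2-40G^3R_1/\beta\big)\tilde bz^2=2\kappa\lambda^2\tilde bz^2\ge\alpha z^2.\qquad∎$$

**Lemma A.4 (One stage).** *Let $b\ge\beta$ and $K\ge1$, and let $R$ be admissible. Set*
$$\eta=\frac{\alpha R^2}{32G^2K},\qquad\chi=\frac{\alpha^2R^2}{256G^2},\qquad T_R=\lceil K/\chi\rceil .$$
*Start within distance $R$ of $\Theta_b$, and run $T_R$ steps with coefficient $b$ and step size $\eta$. The final distance to $\Theta_b$ is at most $R/2$, except with probability at most $8T_Re^{-K/4}$.*

*Proof.* Let $z_t=\mathrm{dist}(\theta_t,\Theta_b)$. Every increment $\Delta$ of $\theta$ has norm at most $2G\eta$. If $z_t\in[R/4,2R]$ and $\theta'$ is a nearest point of $\Theta_b$, then
$$z_{t+1}\le\|\theta_t+\Delta-\theta'\|\le z_t+\frac{\langle\theta_t-\theta',\Delta\rangle}{z_t}+\frac{\|\Delta\|^2}{2z_t}.$$
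Lemma A.3 gives
$$\mathbb E_t[z_{t+1}-z_t]\le-\eta\alpha R/2+8G^2\eta^2/R\le-\eta\alpha R/4 .$$

Put $s=K/R$ and $Y_t=e^{sz_t}$. We have $s|z_{t+1}-z_t|\le2sG\eta\le1$, and $e^v\le1+v+v^2$ for $|v|\le1$. For $z_t\in[R/4,2R]$, this yields
$$\mathbb E_tY_{t+1}\le\big(1-s\eta\alpha R/4+4s^2G^2\eta^2\big)Y_t=(1-\chi)Y_t .$$
For $z_t<R/4$, we have $Y_{t+1}\le c:=e^{K/4+1}$.

Let $\tau$ be the first time that $z_t>2R$. On $\{t<\tau\}$, we have shown that $\mathbb E_tY_{t+1}\le(1-\chi)Y_t+c$. Since $Y_0\le e^K$,
$$\mathbb EY_{T_R\wedge\tau}\le e^K+T_Rc,\qquad\mathbb E\big[Y_{T_R}\mathbf 1_{\tau>T_R}\big]\le1+T_Rc .$$
By Markov's inequality, the failure probability is at most
$$e^{-2K}(e^K+T_Rc)+e^{-K/2}(1+T_Rc)\le8T_Re^{-K/4}.\qquad∎$$

**Lemma A.5 (The equilibrium moves slowly).** *For $b\ge b'\ge\beta$, we have $H(\pi_b^*,\pi_{b'}^*)\le\log(b/b')/(\beta\kappa)$.*

*Proof.* Since $|t\sigma'(t)|\le1/e$, we have $\|f^{b'}(\pi)-f^b(\pi)\|_\infty\le e^{-1}\log(b/b')$. At each prompt, (5) and $f^b(\pi_b^*)=0$ give
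$$\beta\kappa H^2\le\big\langle\pi_{b'}^*-\pi_b^*,\ f^{b'}(\pi_b^*)-f^b(\pi_b^*)\big\rangle\le2e^{-1}H\log(b/b').$$
So the bound holds at each prompt, and hence on average. ∎

**The schedule.** In the first phase, run stages of radius $R_1$ with coefficients
$$b_1=\frac2{\delta\lambda R_1},\qquad b_{j+1}=\max\big(\beta,\ b_je^{-\beta\kappa\lambda R_1/4}\big),$$
ending with the first stage that has $b_j=\beta$. By Lemma A.1 and (F1), $H(\pi_{\rm ref},\pi^*_{b_1})\le\lambda R_1$. So (A2) puts $\theta_0$ within $R_1$ of $\Theta_{b_1}$.

Suppose stage $j$ succeeds, ending within $R_1/2$ of some $\theta'\in\Theta_{b_j}$. By (F1), Lemma A.5 and (8),
$$H(\pi_{\theta'},\pi^*_{b_{j+1}})\le\xi/2+\lambda R_1/4\le\lambda R_1/2 .$$
By (A2), $\theta'$ is within $R_1/2$ of $\Theta_{b_{j+1}}$. Thus stage $j+1$ starts within $R_1$ of its target.

In the second phase, keep $b=\beta$ and run stages with radii $R_1/2,R_1/4,\dots$ for as long as they are admissible. If all stages succeed, the final distance $z$ to $\Theta_\beta$ is less than $\varepsilon/(2G)$. Then $H(\pi_{\theta_T},\pi^*_\beta)\le(Gz+\xi)/2\le\varepsilon$. The win-rate bound follows from Theorem 4.2, since total variation is at most $H$.

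The total number of stages is $N=\tilde O(G^3/\alpha^2)$. A logarithmic choice of $K$ makes each failure probability at most $\zeta/N$. Each stage of the first phase takes $\tilde O(G^8/\alpha^4)$ steps. The stage lengths in the second phase grow geometrically and sum to $\tilde O(G^4/(\alpha^2\varepsilon^2))$. This gives the stated $T$.

Finally, a stage moves $\theta$ by at most $2G\eta T_R\le32G/\alpha$. The proof therefore uses (A1) and (A2) only within distance $32GN/\alpha+1$ of $\theta_0$. ∎

### A.5 Proof of Theorem 4.4

**(a)** Fix a prompt $x$. The sum of its logits is conserved, and we may take it to be zero. Define
$$Z=\sum_ie^{\theta_i}\ge1,\qquad V=\sum_i\mu_ie^{-\theta_i}.$$
The increment $\Delta_i$ of $\theta_i$ satisfies
$$|\Delta_i|\le1,\qquad\mathbb E_t\Delta_i=2\nu(x)\eta_t\pi_if_i,\qquad\mathbb E_t\Delta_i^2\le2\nu(x)\eta_t^2\pi_i .$$
Using $e^{-\Delta_i}\le1-\Delta_i+\Delta_i^2$ and $\pi_ie^{-\theta_i}=1/Z$, we get
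$$\mathbb E_tV_{t+1}\le V_t-2\nu(x)\eta_tD(\pi_t)/Z_t+2\nu(x)\eta_t^2 .$$

The theorem of Robbins and Siegmund (1971) applies to nonnegative adapted sequences with $\mathbb E_tV_{t+1}\le V_t-A_t+B_t$ and $\sum B_t<\infty$. It states that, almost surely, $V_t$ converges and $\sum A_t<\infty$.

Since $V_t$ is bounded, the logits are bounded below. They sum to zero, so they are bounded, and so is $Z_t$. Hence $\sum\eta_tD(\pi_t)<\infty$, and by (5) a subsequence of $\pi_t$ tends to $\mu$.

By the AM–GM inequality, $V$ has a unique minimum on the sum-zero logits. It is attained where $\mu_ie^{-\theta_i}$ is constant in $i$, that is, at $\pi=\mu$. The limit of $V_t$ is therefore this minimum, and $\pi_t\to\mu$.

**(b)** Write $H=H(\pi,\mu)$ and $h=\pi/\mu$. The first sum in (7) has absolute value at most $2H$. For the second, $\beta\le1$ gives
$$|S^\pi_{ij}-S^\mu_{ij}|\le\tanh\frac{|\log(h_i/h_j)|}4=\frac{|\sqrt{h_i}-\sqrt{h_j}|}{\sqrt{h_i}+\sqrt{h_j}}.$$
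Therefore
$$\sum_{i,j}\pi_i\pi_j(S^\pi_{ij}-S^\mu_{ij})^2\le\sum_{i,j}\mu_i\mu_j\min(h_i,h_j)\big(\sqrt{h_i}-\sqrt{h_j}\big)^2\le4\sum_{i,j}\mu_i\mu_jh_j\big(\sqrt{h_i}-1\big)^2=4H^2 .$$
It follows that $\mathbb E_\pi f^2\le16H^2$. Since $|f|\le1$ and $\mathbb E_\pi f=0$, we also have $\log\mathbb E_\pi e^{\eta f}\le\eta^2\mathbb E_\pi f^2$. Write $K_t=\mathrm{KL}(\mu\|\pi_t)$ and $H_t=H(\pi_t,\mu)$. By (5),
$$K_{t+1}=K_t-\eta D(\pi_t)+\log\mathbb E_{\pi_t}e^{\eta f}\le K_t-\frac{\beta^2\kappa^2}{64}H_t^2.\tag{9}$$

To apply (F2), we bound $u^{\pi_t}$ from below. Using $\sigma(s)\le e^s$ and $\sum_j\pi_j^{1-\beta}\rho_j^\beta\le1$, we have $f_i(\pi)\ge\delta-e^{\beta u_i^\pi}$. Each step changes $u_i$ by at least $\eta f_i-\eta^2\ge-1$, and this is nonnegative when $e^{\beta u_i}\le\delta/2$. Starting from $u=0$, we therefore always have $u_i\ge-\beta^{-1}\log(2/\delta)-1$.

Together with Lemma A.1, this gives $2+\max_i\log(\mu_i/\pi_{t,i})\le6/(\beta\delta)$. So $H_t^2\ge\beta\delta K_t/6$ by (F2). Substituting in (9) and using $K_0\le3/(\beta\delta)$ proves the claim.

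**(c)** All probabilities stay at least $\gamma$, and their increments satisfy $\Delta_i/\pi_i\ge-\frac12$. On this range $-\log(1+v)\le-v+v^2$, so
$$\mathbb E_tK_{t+1}\le K_t-\mathbb E_t\sum_i\frac{\mu_i\Delta_i}{\pi_i}+\mathbb E_t\sum_i\frac{\mu_i\Delta_i^2}{\pi_i^2}.$$
If no steps were skipped, the first expectation on the right would be $2\eta D(\pi_t)$. Skipping the pairs with loser $j$ reduces it by at most $2\eta\pi_j$. The total reduction is at most $4n\eta\gamma$.

The second expectation is at most $2\eta^2\sum_i\mu_i/\pi_i$. If $\mu_i>4\pi_i$, then $\mu_i\le4(\sqrt{\mu_i}-\sqrt{\pi_i})^2$. Hence $\sum_i\mu_i/\pi_i\le4n+4H_t^2/\gamma$. With (5), $\eta=\beta\kappa\gamma/8$ and (F2), we obtain
$$\mathbb E_tK_{t+1}\le K_t-\eta\beta\kappa H_t^2+5n\eta\gamma\le(1-\eta\beta\kappa/\ell)K_t+5n\eta\gamma .$$
Iterating from $K_0\le\log n\le\ell$ completes the proof. ∎

### A.6 Proof of Theorem 5.1

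The flow conserves the sums of $\theta$ and $r$, and it is unchanged by adding constants to them. We take both sums to be zero. With $F(\pi)=\mathrm{diag}(\pi)-\pi\pi^\top$, it reads
$$\dot\theta=kF(\pi)(r-\beta u^\pi),\qquad\dot r_i=2\sum_j\pi_i\pi_j\big(P_{ij}-\sigma(r_i-r_j)\big).$$
Let $(\theta^*,r^*)$ be its rest point, and put $F=F(\mu)$. The matrix $C_{ij}=\mu_i\mu_j(P_{ij}-S_{ij}^\mu)$ is skew-symmetric and has zero row sums. Let $\Lambda$ be the graph Laplacian with edge weights $\mu_i\mu_j\sigma'(r_i^*-r_j^*)$. Note that $F$ is the Laplacian with weights $\mu_i\mu_j$. For perturbations $v$ of $\theta$ and $w$ of $r$, the linearization is
$$\dot v=kF(w-\beta v),\qquad\dot w=2Cv-2\Lambda w.\tag{10}$$

**(a)** We first show that (10) has an eigenvalue with positive real part for all small $\beta$. Suppose this fails along a sequence $\beta\to0$. By Theorem 4.2, $\mu$ tends to a Nash policy $p$. There are no ties and no Condorcet winner, so $p$ is not a point mass.

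On the support of $p$, we have $r_i^*-r_j^*\to0$. Hence
$$F\to F_0=F(p),\qquad\Lambda\to F_0/4,\qquad C\to N,$$
where $N_{ij}=p_ip_j(P_{ij}-\frac12)$ and $N\ne0$.

Let $E$ be the space of sum-zero vectors supported on the support of $p$. It contains the ranges of $F_0$ and $N$, and $F_0$ is positive definite on it. The limiting system on $E\times E$ is
$$\dot v=kF_0w,\qquad\dot w=2Nv-\tfrac12F_0w .$$
It satisfies
$$\frac d{dt}\Big(w+\frac v{2k}\Big)=2Nv,\qquad\frac{dQ}{dt}=k\langle w,F_0w\rangle\ge0\quad\text{for }Q=\langle v,w\rangle+\frac{\|v\|^2}{4k}.$$
So the subspace $W=\{(v,w)\in E\times E:\ w+v/(2k)\in\mathrm{range}\,N\}$ is invariant.

A periodic or constant solution in $W$ must have $w\equiv0$, because $Q$ is monotone. Then $v\in\ker N\cap\mathrm{range}\,N=\{0\}$. Thus the system has no eigenvalue on the imaginary axis in $W$.

Its eigenvalues in $W$ also cannot all have negative real part. Indeed, the solution from $(v,0)$ with $0\ne v\in\mathrm{range}\,N$ has $Q(t)\ge Q(0)>0$, so it does not tend to zero. The limiting system therefore has an eigenvalue with positive real part. By continuity of eigenvalues, this is a contradiction.

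We now use the center-stable manifold theorem (Shub, 1987, Theorem III.7). Near a fixed point of a smooth local diffeomorphism with an expanding eigenvalue, the points whose forward orbits stay nearby lie in a submanifold of positive codimension. Apply this to the time-one map of the flow. The initial conditions that converge to $(\theta^*,r^*)$ lie in countably many preimages of this submanifold, which form a null set.

It remains to check that $\pi_t\to\mu$ implies $r_t\to r^*$. The loss $\mathcal L_\mu$ is strictly convex on sum-zero vectors, with minimizer $r^*$. So for each $\epsilon>0$, there is $c>0$ such that
$$\langle r-r^*,\nabla\mathcal L_\mu(r)\rangle\ge c\|r-r^*\|\qquad\text{whenever }\|r-r^*\|\ge\epsilon .$$
If $\pi_t\to\mu$, then $\nabla\mathcal L_{\pi_t}-\nabla\mathcal L_\mu\to0$ uniformly in $r$. For large $t$, the distance $\|r_t-r^*\|$ thus decreases at rate at least $c/2$ whenever it is at least $\epsilon$. Hence $r_t\to r^*$.

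**(b)** On sum-zero vectors, $\mathcal L_\pi$ is coercive and has a positive definite Hessian. Its minimizer is therefore a smooth function of $\pi$, and its first-order variation satisfies $\Lambda w=Cv$. The linearized flow on the sum-zero plane is
$$\dot v=k\,(F\Lambda^{-1}C-\beta F)\,v .$$

We construct the instance from its equilibrium. Take $\mu=(\frac12,\frac14,\frac14)$ and, up to a constant, $r^*=(0,0,1)$. On the plane, $F$ has the distinct eigenvalues $\frac14$ and $\frac38$, and $(0,1,-1)$ is an eigenvector. It is not an eigenvector of $\Lambda$, since $\sigma'(0)\ne\sigma'(1)$. So $F$ and $\Lambda$ do not commute, and $F\Lambda^{-1}$ is not symmetric.

Let $J$ be the skew-symmetric matrix with $J_{12}=J_{23}=J_{31}=1$. Every skew-symmetric operator on the plane is a multiple of $J$, so $\mathrm{tr}(F\Lambda^{-1}J)\ne0$. Choose $c$ with the sign of this trace, small enough that the numbers
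$$P_{ij}=\sigma(r_i^*-r_j^*)+\frac{c\,J_{ij}}{\mu_i\mu_j}$$
lie in $(0,1)$. For any $\beta$, set $\pi_{\rm ref}\propto\mu e^{-r^*/\beta}$, which differs from $\mu$. The rows of $J$ sum to zero, so $\pi_\beta^*=\mu$ and $C=cJ$.

The operator $F\Lambda^{-1}C$ does not depend on $\beta$, and it has positive trace and positive determinant. Both of its eigenvalues therefore have positive real part. The same holds for $F\Lambda^{-1}C-\beta F$ when $\beta$ is small. The rest point is then a source, and no other trajectory converges to it. ∎
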